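# Adaptive Confounder Selection for Bayesian Causal Mediation Forests in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analysis with many candidate confounders requires an adjustment set chosen from the data. Kim and Kim [2026] choose it with Bayesian forests that share a sparse Dirichlet prior, and state that a polynomially small concentration parameter gives consistent selection. This paper determines how strong the prior penalty must be, for sieved forests with a random number of shallow trees. If the irrelevant covariates are independent of the relevant ones, we prove exact selection at signal strengths down to the nonparametric estimation rate, without knowledge of the smoothness and without any roughness or irrepresentability condition. In polynomial dimension the concentration parameter may even stay constant. For arbitrary covariate distributions, a heavier penalty gives exact selection throughout the range $\log P=o(N)$. In both cases the conditional direct and indirect effects are learned at a near-minimax rate that does not involve $P$. Two counterexamples show that the exponents in our penalties cannot be lowered, and that the polynomial penalty does not suffice in the generality previously stated.

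## 1 Introduction

Natural direct and indirect effects are identified only after adjustment for the common causes of exposure, mediator and outcome. When the number $P$ of recorded covariates exceeds the sample size $N$, one would like the posterior to find these causes without being told how smoothly they act.

Kim and Kim [2026] model all three responses by Bayesian additive regression trees (BART; Chipman et al., 2010), linked by the Dirichlet splitting prior of Linero [2018]. Their Theorem 6.1 and Corollary 6.2 state that the posterior selects the correct set when the concentration parameter is $\alpha\asymp N^{-\gamma}$ with $\gamma$ large, the signals are bounded away from zero, and $\log P=o(N)$. The argument requires the Bayes factor of an overfitted model to be bounded, up to logarithms, and infers this from equality of contraction rates. Equal rates $\epsilon_N$ control a Bayes factor only up to $\exp(CN\epsilon_N^2)$. We show that growth of nearly this order does occur.

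We therefore control the Bayes factor directly. Given a forest that uses noise covariates, we either freeze them at a fixed value or average them out. Freezing saves leaves and averaging improves the fit, and one of the two always gains more than it costs. This leads to four contributions.

(*Exclusion of noise*). Theorem 4.4 is a finite-sample bound on the posterior probability of using independent noise covariates. It needs neither smoothness nor a correctly specified model.

(*Exact selection*). Theorem 4.1 and Corollary 4.2 give consistent selection. The theorem allows vanishing signals and a growing number of confounders, and needs no covariate density.

(*Effect estimation*). Theorem 4.3 replaces consistency of the average effects by a near-minimax rate for the conditional effects.

(*Necessity*). Theorem 4.5 shows that dependence can force a penalty of nearly $N\epsilon_N^2$, and that high dimension can force a penalty of nearly $\log P$ even under independence.

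**Related work** Ročková and van der Pas [2020] and Linero and Yang [2018] prove adaptive contraction for forests, which does not exclude false positives. The closest selection results are those of Liu et al. [2021]. They either tune the prior to known smoothness or impose an identifiability and irrepresentability condition that bounds from below the approximation error of small trees. For Gaussian processes, Jiang and Tokdar [2021] assume independent Gaussian covariates and a lower bound on the roughness of the truth. Our results need no such lower bounds.

Several ideas are borrowed. Theorem 4.1(a) applies the prior anti-concentration principle of Yang and Pati [2017], and the contraction step uses the square-root summability of Walker [2004]. Jordan et al. [2021] and Ruan et al. [2025] exploit the same independence condition to show that kernel objectives discard noise variables. Grünwald and van Ommen [2017] showed that heteroscedasticity can mislead a posterior and that tempering repairs it; related mechanisms underlie Theorems 4.5(ii) and 4.1(c).

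## 2 Notation and estimands

The data $\mathcal D$ consist of $N$ independent copies of $(X,A,M,Y)$, with covariates $X\in[0,1]^P$, $P\ge2$, a binary exposure $A$, a mediator $M$ and an outcome $Y$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ norm under the law of $X$, and $\|\cdot\|_\infty$ for the supremum over arguments and components. The conditional natural effects are
$$\delta(x)=\mathbb E[Y(1,M(0))-Y(0,M(0))\mid X=x],$$
$$\zeta(x)=\mathbb E[Y(1,M(1))-Y(1,M(0))\mid X=x].$$
Sequential ignorability given $X$ [Imai et al., 2010] identifies them. It is used only for this purpose.

## 3 BART for causal mediation analysis

### 3.1 Observed data model

Following Kim and Kim [2026], let
$$
\begin{aligned}
\Pr(A=1\mid X)&=\Phi\{\mu(X)\},\\
M\mid A,X&\sim\mathcal N\{\mu_M(X)+\tau_M(X)A,\ \sigma_M^2\},\\
Y\mid M,A,X&\sim\mathcal N\{\mu_Y(X)+\tau_Y(X)A+\tau_Y'(X)M,\ \sigma_Y^2\}.
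\end{aligned}\tag{1}
$$
Then $\delta=\tau_Y$ and $\zeta=\tau_Y'\tau_M$. Put $f=(\mu,\mu_M,\tau_M,\mu_Y,\tau_Y,\tau_Y')$ and $\sigma=(\sigma_M,\sigma_Y)$. We omit the estimated scores that Kim and Kim add as inputs, which also play no role in their proofs.

### 3.2 The shared prior

Fix $D\ge2$ and $F\ge2$. The tuning parameters $\alpha\in(0,1]$, $\Lambda>0$ and $B\in[1,\infty]$ may depend on $N$.

1. Each component of $f$ is a sum over an ordered, possibly empty, list of binary trees of depth at most $D$. The six lists of shapes have probability proportional to $e^{-\Lambda K}$, where $K$ is the total number of leaves.
2. All splits in all six forests draw their variables from one vector $\boldsymbol s\sim\mathrm{Dir}(\alpha/P,\dots,\alpha/P)$. Thresholds are uniform on $\{1/N,2/N,\dots,1\}$.
3. Leaf values are independent standard normal. The density of $\sigma$ is fixed, and bounded away from zero and infinity on its support $[1/F,F]^2$.
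4. The prior is conditioned on $f$ lying in the sieve $\mathcal F_N$ defined next.

A *box* is an intersection of at most $D$ sets $\{x_j<c\}$ or $\{x_j\ge c\}$ with $c$ on the threshold grid. Let $\mathcal V_B$ consist of the functions $\sum_l b_l1_{Q_l}$ with boxes $Q_l$ and $\sum_l|b_l|\le B$. Put $\omega=(\log N)^{-2}$. The sieve requires that $\|f\|_\infty\le F$ and that each component of $f$ be within $\omega$ of $\mathcal V_B$ in supremum norm. For $B=\infty$ only the bound $F$ is imposed.

Let $\theta$ denote the trees together with $\sigma$, let $\ell(\theta)$ be the log-likelihood, and let $\mathcal S$ be the set of covariates used in at least one split. For $\eta\in(0,1]$, let $\Pi_\eta(\cdot\mid\mathcal D)$ have density proportional to $e^{\eta\ell}$ with respect to the prior. The ordinary posterior is $\Pi=\Pi_1$. Beyond the multiplicity correction $\log P$, the price of a new covariate is measured by
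$$\lambda=\Lambda+\log(1/\alpha).$$

## 4 Theoretical properties

The constants $\beta\in(0,1]$, $q\le D$ and $H$ are fixed. The data distribution may otherwise change with $N$. Below, $C_0$ is a sufficiently large constant that depends only on fixed quantities.

**Assumption A (Regularity).** Model (1) holds with $\|f_0\|_\infty\le F-1$ and $\sigma_0\in[1/F,F]^2$. The function $f_0$ is a sum of $J$ terms, each depending on at most $q$ coordinates, whose $\beta$-Hölder norms (supremum norm plus seminorm) sum to at most $H$. Moreover
$$\epsilon_N:=(J\Lambda/N)^{\beta/(2\beta+q)}=o(\omega).$$
The set of coordinates that appear is $\mathcal C^\star$, and $d=|\mathcal C^\star|\ge1$.

**Assumption B (Prior).** $\Lambda\ge C_0\log^2N$ and $B\ge C_0(\log N)^{2q/\beta}$.

**Assumption C (Signal).**
$$\rho_N:=\min_{j\in\mathcal C^\star}\big\|f_0-\mathbb E[f_0(X)\mid X_{-j}]\big\|^2\ \ge\ C_0\Big\{\epsilon_N^2+\frac{d\log(P/\alpha)}N\Big\}.$$

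We say that *condition (I)* holds if $X_{\mathcal C^\star}$ is independent of the vector of remaining covariates. Dependence within either block is unrestricted.

**Theorem 4.1 (Exact Confounder Selection).** *Under Assumptions A–C, $\Pi_\eta(\mathcal S=\mathcal C^\star\mid\mathcal D)\to1$ in probability in each of the following cases.*

*(a) $\eta=1$, the law of $X$ is arbitrary, and $\lambda\ge C_0(N\epsilon_N^2+\log P)$.*

*(b) $\eta=1$, condition (I) holds, and*
$$\lambda\ge C_0\log N\,(B^2\log N+\log P).\tag{2}$$

*(c) $\eta=1/(C_0\log N)$, condition (I) holds, and Assumption C holds with $\eta\rho_N$ in place of $\rho_N$. Here $\alpha=1$ and $B=\infty$ are allowed.*

*Proof.* See Appendix B. □

**Corollary 4.2 (Adaptive High-Dimensional Consistency).** *Let Assumption A hold with $J$ bounded. Then $\Pi(\mathcal S=\mathcal C^\star\mid\mathcal D)\to1$ in probability in each of the following cases, whose tuning does not involve $\beta$ or $H$.*

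*(i) The law of $X$ is arbitrary, $\liminf\rho_N>0$ and $\log P=o(N)$. Take $B=\infty$, $\Lambda=\log^3N$ and $\log(1/\alpha)=N/\log N+\sqrt{N\log P}$.*

*(ii) Condition (I) holds, $P=N^{O(1)}$, and $\rho_N\ge N^{-2\beta/(2\beta+q)+c}$ for some $c>0$. Take $B=(\log N)^{\log\log N}$, $\Lambda=B^2\log^3N$ and $\alpha=N^{-\gamma}$ for any $\gamma\ge0$.*

*(iii) As in (ii), but with $P$ restricted only by $\log P\le N\rho_N/\log^3N$, and with $\log(1/\alpha)=\log^2N\log P$.*

*Proof.* Substitution verifies Assumptions B and C, together with case (a) for (i) and case (b) for (ii) and (iii). □

**Theorem 4.3 (Contraction of Natural Direct and Indirect Effects).** *In cases (a) and (b) of Theorem 4.1, there is a constant $C$ such that*
$$\Pi\big(\|\delta-\delta_0\|+\|\zeta-\zeta_0\|>C\epsilon_N\mid\mathcal D\big)\to0\quad\text{in probability.}$$
*The same rate holds for the effects averaged over the law of $X$.*

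*Proof.* See Appendix B. □

Cases (b) and (c) rest on the next result, which assumes nothing about how $(A,M,Y)$ depend on $X_S$.

**Theorem 4.4 (Finite-Sample Exclusion of Noise).** *Fix $G>0$ and a set $S$ with $|S|\le N$. Suppose that the vectors $Z_i=X_{i,S^c}$ are i.i.d. and independent of $W=(X_{i,S},A_i,M_i,Y_i)_{i\le N}$. Let $\Lambda\ge C_0\log^2N$. Suppose either that $\eta=1$ and (2) holds, or that $\eta\le1/(C_0\log N)$. Then for $N\ge N_0$, on the event $\mathcal R=\{\max_i(M_i^2+Y_i^2)\le G\log N\}$,*
$$\mathbb E\big[\Pi_\eta(\mathcal S\cap S\ne\emptyset,\ \mathcal S\not\subseteq S\mid\mathcal D)\ \big|\ W\big]\le 2/N.$$
*Here $C_0$ and $N_0$ depend only on $D$, $F$ and $G$.*

*Proof.* See Appendix A. □

**Theorem 4.5 (Necessity of the Penalties).** *Let $C_0\log^2N\le\Lambda=N^{o(1)}$ and $B/(\log N)^{2q}\to\infty$.*

*(i) Let $\beta<1$, $P=q+1$ and $\log(1/\alpha)\le N^\xi$ for some $\xi<q/(2\beta+q)$. There are a fixed $\beta$-Hölder $f_0$ with $\mathcal C^\star=\{1,\dots,q\}$, and a fixed covariate density with values in $[1/2,3/2]$, such that $\rho_N$ is a positive constant and*
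$$\Pi(\mathcal S\subseteq\mathcal C^\star\mid\mathcal D)\to0\quad\text{in probability along a subsequence.}$$

*(ii) Let $q=1$, let the $P=\lceil e^{\sqrt N}\rceil$ covariates be i.i.d. uniform, and let $\log(1/\alpha)\le(\log P)^\xi$ for some $\xi<1$. The same conclusion holds for some $\beta>0$ and a fixed $\beta$-Hölder $f_0$ with $\mathcal C^\star=\{1\}$.*

*Proof.* See Appendix C. □

*Remark 4.6.* For bounded $J$ and $\Lambda=N^{o(1)}$, we have $N\epsilon_N^2=N^{q/(2\beta+q)+o(1)}$. Thus part (i) matches the exponent in Theorem 4.1(a), and part (ii) shows that the power of $\log P$ in (2) cannot be reduced. In the same setting $\epsilon_N$ is the minimax rate of Stone [1982] up to a factor $N^{o(1)}$.

Both counterexamples cover $\alpha=N^{-\gamma}$ for every $\gamma$, and our prior has the exponential tail in $K$ that Kim and Kim require. Their assumptions are therefore insufficient for their Theorem 6.1, and insufficient for their Corollary 6.2 even when the covariates are independent.

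Under their support condition, our $\mathcal C^\star$ is their set of covariate parents of $M$ and $Y$. A pure instrument would enter $\mu$ and belong to our $\mathcal C^\star$, so under Theorem 4.1 the shared prior selects it.

## 5 Limitations and future directions

Our prior differs from the BART default. The number of trees is random, their depth is bounded, and each leaf costs at least a multiple of $\log^2N$. The averaging argument adds trees, so it does not cover an ensemble of fixed size. We also do not know whether case (b) holds with $B=\infty$. Necessity is proved at the level of exponents and for $\beta<1$. Intermediate forms of dependence, and the mixing of posterior samplers, remain open.

## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

H. A. Chipman, E. I. George, and R. E. McCulloch. BART: Bayesian additive regression trees. *Annals of Applied Statistics*, 4:266–298, 2010.

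S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531, 2000.

P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12:1069–1103, 2017.

K. Imai, L. Keele, and T. Yamamoto. Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science*, 25:51–71, 2010.

S. Jiang and S. T. Tokdar. Variable selection consistency of Gaussian process regression. *Annals of Statistics*, 49:2491–2505, 2021.

M. I. Jordan, K. Liu, and F. Ruan. On the self-penalization phenomenon in feature selection. arXiv:2110.05852, 2021.

C. Kim and H. Kim. Joint confounder selection for causal mediation analysis in high dimensions. *NeurIPS*, 2026.

A. R. Linero. Bayesian regression trees for high-dimensional prediction and variable selection. *Journal of the American Statistical Association*, 113:626–636, 2018.

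A. R. Linero and Y. Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. *Journal of the Royal Statistical Society B*, 80:1087–1110, 2018.

Y. Liu, V. Ročková, and Y. Wang. Variable selection with ABC Bayesian forests. *Journal of the Royal Statistical Society B*, 83:453–481, 2021.

V. Ročková and S. van der Pas. Posterior concentration for Bayesian regression trees and forests. *Annals of Statistics*, 48:2108–2131, 2020.

F. Ruan, K. Liu, and M. I. Jordan. A compositional kernel model for feature learning. arXiv:2509.14158, 2025.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.

S. Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 32:2028–2043, 2004.

Y. Yang and D. Pati. Bayesian model selection consistency and oracle inequality with intractable marginal likelihood. arXiv:1701.00311, 2017.

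## Appendix A: Proof of Theorem 4.4

In all appendices $N$ is large. The positive constants $c,C$ may change from line to line and do not depend on $C_0$.

**Prior weights.** Put $a=\alpha/P$. Let $n_j$ count the splits on $X_j$, and let $n_+=\sum_jn_j$. Integrating out $\boldsymbol s$ gives the factor $\pi(n)=\prod_j(a)_{n_j}/(\alpha)_{n_+}$, written with rising factorials. Define $\tilde\pi(0)=1$ and
$$\pi(n)=\alpha^{-1}a^{|\mathcal S|}\tilde\pi(n)\qquad(n\neq0).\tag{3}$$
Adding a split multiplies $\tilde\pi$ by $1$, $1/(\alpha+n_+)$ or $(a+n_j)/(\alpha+n_+)$. Each of these lies in $[1/(n_++1),1]$, so $1/n_+!\le\tilde\pi(n)\le1$.

Let $\nu$ be counting measure on the discrete parts of $\theta$ times Lebesgue measure on the leaf values $b_l$ and on $\sigma$. With $\varphi$ the standard normal density, the unnormalized prior density is
$$w(\theta)=e^{-\Lambda K}N^{-n_+}\pi(n)\,p(\sigma)\prod_l\varphi(b_l)\,1\{f\in\mathcal F_N\}.$$
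Write $w(E)=\int_Ew\,d\nu$ and $I(E)=\int_Ewe^{\eta\ell}d\nu$. Let $\Theta$ be the set of parameters in the sieve.

Let $\Theta_N\subset\Theta$ be the set where $K\le N^2$ and all $|b_l|\le N^2$. There are at most $C^k$ choices of shapes with $k$ leaves, so $w(\Theta)\le2$ and $w(\Theta_N^c)\le e^{-N^2}$. The empty ensemble has weight one, and $|\ell|\le CN\log N$ on $\mathcal R$. Hence
$$\Pi_\eta(\Theta_N^c\mid\mathcal D)\le e^{-N^2/2}\quad\text{on }\mathcal R.\tag{4}$$

**Freezing and averaging.** For the rest of this appendix fix $W$ in $\mathcal R$, take expectations over the $Z_i$, and put $x_i=X_{i,S}$ and $R=\sqrt{\log N}$. Call a tree *noisy* if it splits on a variable outside $S$. Let $\Theta_{m,r}$ be the set of $\theta\in\Theta_N$ with $m$ noisy trees, $|\mathcal S\setminus S|=r$ and $\mathcal S\cap S\ne\emptyset$. We need only consider $m\ge1$ and $1\le r\le2^Dm$.

Define $f_z(x)=f(x,z)$ and $\bar f(x)=\mathbb Ef(x,Z_1)$. Both operations turn a box indicator into the indicator of a box in the $S$-coordinates times a number in $[0,1]$, and neither increases supremum norms. Therefore $f_z,\bar f\in\mathcal F_N$.

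For $y\in\mathbb R^6$ let $T_iy=(y_1,\ y_2+A_iy_3,\ y_4+A_iy_5+M_iy_6)$, so that $|T_iy|\le CR\|y\|_\infty$. Up to a function of $\sigma$ alone,
$$\ell(\theta)=\sum_{i=1}^N\sum_{k=1}^3\sigma_k^{-2}\,l_{ik}\big((T_if(X_i))_k\big),$$
where $(\sigma_1,\sigma_2,\sigma_3)=(1,\sigma_M,\sigma_Y)$ and
$$l_{i1}(t)=\log\Phi((2A_i-1)t),\quad l_{i2}(t)=-\tfrac12(M_i-t)^2,\quad l_{i3}(t)=-\tfrac12(Y_i-t)^2.$$
Everywhere, $-1\le l_{ik}''<0$ and $|l_{ik}'(t)|\le C(R+|t|)$. On the range permitted by the sieve, $l_{ik}''\le-c$.

Put
$$u_i=T_i\{f(x_i,Z_i)-\bar f(x_i)\},\qquad V=\sum_i\mathbb E|u_i|^2,\qquad\bar\ell=\mathbb E\,\ell(\theta).$$
The $u_i$ are independent and centered, satisfy $|u_i|\le CR$, and depend on $\theta$ only through its noisy trees. Since the $Z_i$ have a common law, Taylor's theorem gives a constant $c_0=c_0(F)>0$ with
$$\bar\ell=\int\ell(f_z,\sigma)\,dP_{Z_1}(z)\le\ell(\bar f,\sigma)-c_0V.\tag{5}$$
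Fix $\kappa\in(0,c_0)$ so small that $(c_0-\kappa)/(2\kappa)\ge(D+1)2^D+1$.

**Lemma A.1 (Replacement).** *For $\theta\in\Theta_{m,r}$, one can delete the noisy trees and append at most $2^Dm$ trees to obtain $\theta'\in\Theta$, with $K'$ leaves and with variables in $\mathcal S\cap S$, such that*
$$\eta\bar\ell+\kappa\eta V-\Lambda K\le\eta\ell(\theta')-\Lambda K'-m\Lambda/2.$$
*The sum of squared leaf values of the appended trees is at most that of the deleted trees.*

*Proof.* **Case 1: $\kappa\eta V\le m\Lambda/2$.** By the equality in (5), some $z$ has $\ell(f_z,\sigma)\ge\bar\ell$. In each noisy tree, replace every split outside $S$ by the branch containing $z$. This represents $f_z$ and removes at least one leaf per noisy tree. Thus $K'\le K-m$, which gives the claim.

**Case 2: $\kappa\eta V>m\Lambda/2$.** A leaf of a noisy tree contributes $b\,1_Q(x)1_{Q'}(z)$, whose average is $b\Pr(Z_1\in Q')1_Q(x)$. This average is a tree of depth at most $D$ with at most $D+1$ leaves, all but one of which are zero. Hence $\bar f$ can be represented with $K'\le K+(D+1)2^Dm$. By (5),
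$$\eta\bar\ell+\kappa\eta V\le\eta\ell(\bar f,\sigma)-(c_0-\kappa)\eta V\le\eta\ell(\bar f,\sigma)-\{(D+1)2^D+1\}m\Lambda.\qquad\square$$

The next lemma controls $\ell-\bar\ell$ at a cost that depends on $m$ but not on the size of the whole forest.

**Lemma A.2 (Fluctuation).** *There is an event $\Omega$ with probability at least $1-1/N$ such that, for all $m,r$ and $\theta\in\Theta_{m,r}$,*
$$\mathbb E\big[1_\Omega\,e^{\eta(\ell-\bar\ell)}\big]\le\exp(\kappa\eta V+\Xi_{m,r}).$$
*Here $\Xi_{m,r}=0$ if $\eta\le1/(C_0\log N)$, and $\Xi_{m,r}=CR^2\{(B^2+m)\log N+r\log P\}$ if $\eta=1$.*

*Proof.* Let $\psi_{ik}(t)=l_{ik}(t+u_{ik})-l_{ik}(t)$. This function is $|u_{ik}|$-Lipschitz, and $|\psi_{ik}(t)|\le CR|u_{ik}|$ when $|t|\le CR$. For an $\mathbb R^6$-valued function $\phi$ of $x$, write $\psi_{ik}[\phi]=\psi_{ik}((T_i\phi(x_i))_k)$ and
$$\Delta_k(\phi)=\sum_i\big(\psi_{ik}[\phi]-\mathbb E\psi_{ik}[\phi]\big).$$
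Then $\ell-\bar\ell=\sum_k\sigma_k^{-2}\Delta_k(\bar f)$. We use the elementary bound
$$\mathbb Ee^{U-\mathbb EU}\le e^{\mathbb EU^2}\qquad\text{when }|U|\le1/2.\tag{6}$$
If $\eta\le1/(C_0\log N)$, the $i$th summand of $\eta(\ell-\bar\ell)$ before centering is at most $C\eta R|u_i|\le1/2$ in absolute value. So (6) gives the bound $\exp(C\eta^2R^2V)\le e^{\kappa\eta V}$.

Now let $\eta=1$. Let $\mathcal V$ be the set of $\phi$ with $\|\phi\|_\infty\le F+1$ whose components are elements of $\mathcal V_B$ built from boxes in the $S$-coordinates.

*Step 1: the uniformly small part.* Choose $\phi\in\mathcal V$ with $\|\bar f-\phi\|_\infty\le\omega$. This choice does not involve the $Z_i$. We have
$$|\psi_{ik}[\bar f]-\psi_{ik}[\phi]|\le CR\omega|u_i|\le CR^2\omega=o(1).$$
By (6),
$$\mathbb E\exp\sum_k\sigma_k^{-2}\{\Delta_k(\bar f)-\Delta_k(\phi)\}\le e^{CR^2\omega^2V}\le e^{\kappa V/2}.\tag{7}$$

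*Step 2: a uniform bound over $\mathcal V$.* We use three standard facts about independent uniform signs $\varepsilon_i$ [Boucheron et al., 2013, Chapters 2, 6 and 11].

- If $\psi_i$ is $L_i$-Lipschitz, then $\mathbb E\sup_{t\in\mathcal T}\sum\varepsilon_i\psi_i(t_i)\le\mathbb E\sup_{t\in\mathcal T}\sum\varepsilon_iL_it_i$ for bounded $\mathcal T\subset\mathbb R^N$.
- For finite $\mathcal T$, $\mathbb E\max_{t\in\mathcal T}|\sum\varepsilon_it_i|\le\max_{t\in\mathcal T}|t|\sqrt{2\log(2|\mathcal T|)}$.
- If flipping $\varepsilon_i$ changes $h(\varepsilon)$ by at most $c_i$, then $\mathbb Ee^{t(h-\mathbb Eh)}\le e^{t^2\sum c_i^2/8}$.

Fix the noisy trees. Put $h=\sup_{\phi\in\mathcal V}\sum_i\varepsilon_i\psi_{ik}[\phi]$ and $U=\sum_i|u_i|^2$. There are at most $N^C$ boxes in the $S$-coordinates, so the first two facts give $\mathbb E_\varepsilon h\le CBR\sqrt{U\log N}$. The third, with $c_i=CR|u_i|$, gives
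$$\mathbb E_\varepsilon e^{2th}\le\exp\big(CtBR\sqrt{U\log N}+Ct^2R^2U\big)\le\exp(B^2\log N+Ct^2R^2U).$$
For $0<t\le c/R^2$, each term $Ct^2R^2|u_i|^2$ is at most one. Symmetrization, followed by $e^x\le1+2x$ on $[0,1]$, yields
$$\mathbb E\exp\Big(t\sup_{\mathcal V}\Delta_k\Big)\le\mathbb Ee^{2th}\le\exp(B^2\log N+Ct^2R^2V).$$
Take $t$ to be a sufficiently small constant multiple of $R^{-2}$. By Markov's inequality, with probability at least $1-e^{-y}$,
$$\sup_{\mathcal V}\Delta_k\le\frac{\kappa V}{6F^2}+CR^2(B^2\log N+y).\tag{8}$$

*Step 3: a union bound over the noisy trees only.* Partition $\Theta_{m,r}$ according to the discrete description of the noisy trees and their leaf values to precision $N^{-5}$. There are at most $P^rN^{Cm}$ classes. Within a class, each $u_i$ varies by at most $CRmN^{-5}\le CRN^{-3}$, uniformly in $Z_i$. Hence $V$ and $\sup_{\mathcal V}\Delta_k$ vary by at most one.

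Apply (8) to one member of each class, with $y=r\log P+C'm\log N$ and $C'$ large. The failure probabilities, summed over classes and over $k,m,r$, total at most $1/N$. On the complementary event $\Omega$,
$$\sum_k\sigma_k^{-2}\Delta_k(\phi)\le\kappa V/2+\Xi_{m,r}$$
for all $\theta\in\Theta_{m,r}$ and $\phi\in\mathcal V$. Combining this with (7) proves the lemma. □

**Proof of Theorem 4.4.** Fix $\theta\in\Theta_{m,r}$. Let $g$ consist of $\sigma$ and the trees that are not noisy. Write the parameter from Lemma A.1 as $\theta'=g\oplus h'$, where $h'$ denotes the appended trees.

We first enlarge $\theta'$ to a set of positive measure inside the sieve. Multiply all its leaf values by $\varrho=1-N^{-3}$. Then let each appended leaf value vary by at most $N^{-7}$. This gives parameters $\theta''=\varrho g\oplus h$, with $h$ ranging over a set of $\nu$-measure at least $N^{-Cm}$. They have three properties.

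- *They lie in the sieve.* Shrinking leaves margins $FN^{-3}$ and $\omega N^{-3}$ in the two constraints, while the perturbation has supremum norm at most $2^DN^{-5}$.
- *Their likelihood is comparable.* We have $|\ell(\theta'')-\ell(\theta')|\le CNR^2N^{-3}\le1$.
- *Their weight satisfies* $w(\theta)\le a^rN^{Cm}e^{-\Lambda(K-K')}w(\theta'')$.

To check the last property, let $t=|\mathcal S\cap S|\ge1$. By (3), $\pi(n)=\alpha^{-1}a^{t+r}\tilde\pi(n)$ and $\pi(n'')\ge\alpha^{-1}a^t\tilde\pi(n'')$. The latter also holds when $n''=0$, because $t\ge1$. Only $O(m)$ splits are deleted or added, so $\tilde\pi$ and the threshold factor change by at most $N^{Cm}$. The sum of squared leaf values increases by at most $Cm$, so the normal densities cost at most $e^{Cm}$.

Combine these properties with Lemmas A.1 and A.2, average over the perturbations, and enlarge the domain of integration:
$$w(\theta)\,\mathbb E[1_\Omega e^{\eta\ell(\theta)}]\le a^rN^{Cm}e^{\Xi_{m,r}-m\Lambda/2}\int(we^{\eta\ell})(\varrho g\oplus h)\,\nu(dh).\tag{9}$$
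The integral now runs over all ways of appending at most $2^Dm$ trees with variables in $S$. For given $m$ and $r$, the right side depends on $\theta$ only through $g$.

Integrate (9) over $\Theta_{m,r}$. The noisy trees, together with their positions in the lists, range over a set of $\nu$-measure at most $P^rN^{Cm}$. The substitution $g\mapsto\varrho g$ costs a Jacobian factor of at most $\varrho^{-N^2}\le2$. Any parameter has at most $(2^Dm+1)^6$ representations as $g\oplus h$. Since $aP=\alpha$,
$$\mathbb E[1_\Omega I(\Theta_{m,r})]\le\alpha^rN^{Cm}e^{\Xi_{m,r}-m\Lambda/2}\,I(\mathcal S\subseteq S).\tag{10}$$
The quantity $I(\mathcal S\subseteq S)$ is a function of $W$ and is at most the normalizing constant $I(\Theta)$. Because $r\le2^Dm$,
$$m\Lambda/2+r\log(1/\alpha)\ge m\Lambda/4+2^{-D-2}r\lambda.$$
Under either hypothesis of the theorem, the factor multiplying $I(\mathcal S\subseteq S)$ in (10) is therefore at most $e^{-m\Lambda/8}$. Using (4), the required expectation is at most
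$$N^{-1}+e^{-N^2/2}+\sum_{m\ge1}2^Dm\,e^{-m\Lambda/8}\le2/N.\qquad\square$$

## Appendix B: Proofs of Theorems 4.1 and 4.3

Under Assumption A, $\Pr(\mathcal R)\to1$ for some $G=G(F)$. By (4) we may ignore $\Theta_N^c$. Let $\ell_0$ be the true log-likelihood.

Given $X=x$, model (1) is a smooth identifiable family with parameter $(f(x),\sigma)$ in a compact set. Its Fisher information is continuous and nonsingular, because both exposure levels have positive probability and $\sigma_M>0$. Its squared Hellinger distance is therefore at least a constant times the squared parameter distance. Its Kullback–Leibler divergence and the second moment of its log-likelihood ratio are at most a constant times the same quantity. In particular,
$$\mathbb Ee^{(\ell-\ell_0)/2}\le e^{-cN\|f-f_0\|^2}.\tag{11}$$

**Lemma B.1 (Approximation and evidence).** *For each integer $1\le k\le N$, some ensemble with at most $CJk^q$ leaves and bounded leaf values approximates $f_0$ uniformly within $Ck^{-\beta}$. Every $f$ with $\|f-f_0\|_\infty\le\omega/2$ lies in $\mathcal F_N$. With probability tending to one,*
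$$I(\Theta)e^{-\eta\ell_0}\ge\alpha^{-1}a^de^{-CN\epsilon_N^2}.\tag{12}$$

*Proof.* Cut each axis at the points $\lceil iN/k\rceil/N$, $0\le i<k$. On each resulting cell, replace a term of $f_0$ by its value at the lower corner. Taking finite differences writes this step function as a combination of at most $k^q$ upper-orthant indicators. The coefficients are at most $2^q$ times the supremum norm of the term, and each indicator is a tree of depth at most $q$. This proves the first claim, with total absolute coefficient at most $2^qHk^q$ in each component. Taking $k=\lceil C\omega^{-1/\beta}\rceil$ and using Assumption B proves the second.

For the third, take $k=\lceil(N/(J\Lambda))^{1/(2\beta+q)}\rceil$. Let $E$ be obtained by varying the leaf values and $\sigma$ within $N^{-3}$ of the approximating values and of $\sigma_0$. On $E$ we have $\|f-f_0\|_\infty\le C\epsilon_N=o(\omega)$, so $E\subset\Theta$. By (3),
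$$w(E)\ge\alpha^{-1}a^de^{-CJk^q\Lambda}\ge\alpha^{-1}a^de^{-CN\epsilon_N^2}.$$
The $w$-average of $\ell-\ell_0$ over $E$ has mean at least $-CN\epsilon_N^2$ and variance at most $CN\epsilon_N^2$. Also $N\epsilon_N^2\ge\Lambda\ge\log^2N$. Jensen's and Chebyshev's inequalities now give (12), as in Ghosal et al. [2000, Lemma 8.1]. □

**Lemma B.2 (Contraction).** *Let $E_t=\{\theta\in\Theta_N:\|f-f_0\|^2\ge t\}$, where $t$ may depend on $N$. If $\eta=1$ and $\lambda\ge4\log P$, or if $\eta\le1/2$, then*
$$\Pi_\eta(E_t\mid\mathcal D)=O_p\big(\exp\{CN\epsilon_N^2+d\log(P/\alpha)-c\eta Nt\}\big).\tag{13}$$
*Moreover,*
$$\Pi(E_t\cap\{\mathcal S=\mathcal C^\star\}\mid\mathcal D)=O_p\big(\exp\{CN\epsilon_N^2-cNt\}\big).\tag{14}$$

*Proof.* For $\eta\le1/2$, Jensen's inequality and (11) give $\mathbb E[I(E_t)e^{-\eta\ell_0}]\le2e^{-c\eta Nt}$. Markov's inequality and (12) then give (13).

For $\eta=1$, partition $E_t$ into cells by fixing the discrete structure and fixing the continuous parameters to precision $N^{-5}$. On $\mathcal R$, $\ell$ varies by at most one within a cell. Apply (11) to one point of each cell and use subadditivity of the square root:
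$$\mathbb E\big[1_{\mathcal R}\{I(E_t)e^{-\ell_0}\}^{1/2}\big]\le Ce^{-cNt}\sum_{\text{cells}}w(\text{cell})^{1/2}.$$
For a given set of $r$ variables and a given number $k\ge r$ of leaves, there are at most $N^{C(k+1)}$ cells. Each has weight at most $C\alpha^{-1}a^re^{-\Lambda k}$. The sum is thus at most
$$N^C\alpha^{-1/2}\sum_{r\ge0}P^ra^{r/2}e^{-\Lambda r/4}\le N^C\alpha^{-1/2}\sum_{r\ge0}(P^{1/2}e^{-\lambda/4})^r\le N^C\alpha^{-1/2}.$$
Restricted to $\mathcal S=\mathcal C^\star$, the sum is at most $N^C(\alpha^{-1}a^d)^{1/2}$. Markov's inequality and (12) give (13) and (14). In (14) the factor $\alpha^{-1}a^d$ cancels. □

**Proof of Theorem 4.1.**

*Case 1: Underfitting.* If $\mathcal S$ omits some $j\in\mathcal C^\star$, then $f$ is a function of $X_{-j}$, so $\|f-f_0\|^2\ge\rho_N$. In all three cases, (13) and the signal condition show that the posterior probability of this event tends to zero.

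*Case 2: Overfitting.* It remains to treat $\mathcal S\supsetneq\mathcal C^\star$. In cases (b) and (c), condition (I) and model (1) make the covariates outside $\mathcal C^\star$ independent of $(X_{\mathcal C^\star},A,M,Y)$. Also $1\le d\le qJ\le N$. Theorem 4.4 with $S=\mathcal C^\star$ finishes the proof.

In case (a), let $E=\Theta_N\cap\{\mathcal S\supsetneq\mathcal C^\star\}$. By (3),
$$\mathbb E[I(E)e^{-\ell_0}]=w(E)\le\sum_{r\ge1}P^r\alpha^{-1}a^{d+r}\sum_{k\ge r}N^{Ck}e^{-\Lambda k}\le C\alpha^{-1}a^de^{-\lambda/2}.$$
By (12), $\Pi(E\mid\mathcal D)=O_p(e^{CN\epsilon_N^2-\lambda/2})$, which tends to zero. □

**Proof of Theorem 4.3.** Apply Theorem 4.1, and then (14) with $t$ a large multiple of $\epsilon_N^2$. With posterior probability tending to one, $\|f-f_0\|\le C\epsilon_N$. All components are bounded by $F$, so
$$\|\delta-\delta_0\|+\|\zeta-\zeta_0\|\le(1+2F)\|f-f_0\|.$$
The Cauchy–Schwarz inequality gives the statement for the averages. □

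## Appendix C: Proof of Theorem 4.5

Set every true function except $\mu_Y$ to zero, and take $\sigma_0=(1,1)$. Write $x$ for the first $q$ coordinates. We first produce failure at one large sample size, and then combine a sequence of such constructions into a fixed distribution.

**Step 1: a perturbation too fine to be fitted.** Let $g_0(x)$ be a fixed nonconstant Lipschitz function with $\|g_0\|_\infty\le3/4$. Constants in Steps 1–5 may depend on $g_0$. Let $N$ be even, let $k\asymp N^{1/(2\beta+q)}$ be even, and put $t=k^{-\beta}/\log N$.

Divide $\{x_1<1/2\}$ into cubes of side $1/k$. In each cube place a rescaled copy of a fixed nonzero Lipschitz bump, with values in $[0,1]$ and vanishing on the boundary. Multiply the bumps by independent uniform signs and call their sum $\psi$. Then $\int\psi^2=c_1$ is a positive constant, and $t\psi$ has $\beta$-Hölder norm $O(1/\log N)$.

Take $\mu_Y=g_0+t\psi$. In part (ii) the covariates are uniform. In part (i) their density is
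$$1+\operatorname{sgn}(x_{q+1}-\tfrac12)\{p_0(x)+\psi(x)/\log N\},$$
where $p_0$ is fixed and $\|p_0\|_\infty\le1/4$. In both parts the first $q$ coordinates are uniform. Until Step 6, probabilities include the random signs.

Let $e_i=Y_i-g_0(X_i)$ and $\hat\sigma^2=|e|^2/N$, which tends to one. With probability tending to one, every cube contains at most $2N/k^q$ observations. Condition on such values of the first $q$ covariates, and on all $A_i,M_i$. Cauchy–Schwarz within each cube gives
$$\mathbb Ee^{\langle y,e\rangle}\le\exp\{\tfrac12|y|^2(1+2t^2N/k^q)\}\le e^{|y|^2}\qquad(y\in\mathbb R^N).\tag{15}$$
Let $\ell_*$ be the log-likelihood at $\mu_Y=g_0$ and $\sigma=(1,\hat\sigma)$, with all other functions zero.

**Step 2: evidence without irrelevant covariates.** Suppose that $\emptyset\ne\mathcal S\subseteq\mathcal C^\star$. The vector of fitted outcome means minus $(g_0(X_i))_i$ lies in one of at most $N^{CK}$ subspaces of dimension at most $K+1$. These subspaces are determined by the variables conditioned on above.

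By (15) and a $1/2$-net of the unit sphere, the squared projection of $e$ on one such subspace exceeds $C(K+1+y)$ with probability at most $e^{-y}$. Hence, with probability tending to one, all these squared projections are at most $CK\log N$, simultaneously for all $K\ge1$. Since $\hat\sigma$ maximizes the outcome likelihood at $g_0$, the outcome part of $\ell-\ell_*$ is then at most $CK\log N$.

The likelihood ratio for $(A,M)$ has mean one, and $\pi(n)\le a/\alpha=1/P$. Summing $C^KN^{CK}e^{-\Lambda K}$ over $K$ and applying Markov's inequality gives
$$I(\mathcal S\subseteq\mathcal C^\star)=O_p(e^{\ell_*}/P).\tag{16}$$
The case $\mathcal S=\emptyset$ is included in (16). Indeed, regression of $Y$ on $(1,A,M)$ has residual variance tending to $1+\operatorname{Var}g_0(X)>1$, so this case contributes only $O_p(e^{\ell_*-cN})$.

**Step 3: evidence with one irrelevant covariate.** For $j>q$ let
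$$\chi_j(X)=1\{X_1<\tfrac12\}\operatorname{sgn}(X_j-\tfrac12),$$
with $\operatorname{sgn}0=1$. This is a tree of depth two. Identify functions with their vectors of sample values, and put $n_0=|\chi_j|^2=N/2+O_p(\sqrt N)$.

Suppose that a deterministic $\Gamma\le N^{1-c}$ satisfies
$$\max_{j>q}\langle e,\chi_j\rangle\ge\hat\sigma\sqrt{2\Gamma n_0}\quad\text{with probability tending to one.}\tag{17}$$
Put $b_N=N^{q/(2+q)}$. The construction in Lemma B.1, with exponent one, gives a forest $g$ with $O(b_N)$ leaves and $\|g-g_0\|_\infty^2\le Cb_N/N$. For the maximizing $j$, take $\mu_Y=g+\vartheta\chi_j$ with $\vartheta=\hat\sigma\sqrt{2\Gamma/n_0}$. Take $\sigma=(1,\hat\sigma)$ and leave the other forests empty.

By (15), $\langle e,g-g_0\rangle=O_p(\sqrt{b_N})$. Hence, with probability tending to one,
$$\ell-\ell_*=\hat\sigma^{-2}\Big\{\langle e,\vartheta\chi_j+g-g_0\rangle-\tfrac12|\vartheta\chi_j+g-g_0|^2\Big\}\ge\Gamma-C\sqrt{\Gamma b_N}-Cb_N.$$
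Varying the leaf values and $\sigma$ by $N^{-3}$ changes $\ell$ by $O(1)$. The resulting functions are within $o(\omega)$ of $g_0$, and $B/(\log N)^{2q}\to\infty$, so they lie in the sieve as in Lemma B.1. By (3) their weight is at least $P^{-1}a^qe^{-Cb_N\Lambda}$. With (16), this gives
$$\Pi(\mathcal S\subseteq\mathcal C^\star\mid\mathcal D)\le O_p(1)\exp\big\{q\log(P/\alpha)-\Gamma+C\sqrt{\Gamma b_N}+Cb_N\Lambda\big\}.\tag{18}$$

**Step 4: dependent covariates.** In part (i),
$$\langle e,\chi_{q+1}\rangle=Nt\int\psi\,(p_0+\psi/\log N)+O_p(\sqrt N).$$
The random signs give $\int\psi p_0=O_p(k^{-q/2})$. So the inner product equals $(c_1+o_p(1))Nt/\log N$, and (17) holds with
$$\Gamma=cNt^2/\log^2N=N^{q/(2\beta+q)-o(1)}.$$
Since $\beta<1$ and $\xi<q/(2\beta+q)$, the exponent in (18) tends to $-\infty$.

**Step 5: independent covariates.** In part (ii), choose $\beta$ so small that
$$\frac{2\beta}{2\beta+1}<\min\Big\{\frac1{12},\frac{1-\xi}2\Big\}.$$
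Then $t^2\sqrt N$ exceeds both $N^{5/12}$ and $N^{\xi/2}$ by a power of $N$. Let $v^2=\sum_{i:X_{i1}<1/2}e_i^2$. We have
$$v^2/n_0=1+2c_1t^2+O_p(N^{-1/2}),\qquad\hat\sigma^2=1+c_1t^2+O_p(N^{-1/2}).\tag{19}$$

Condition on $e$ and the first covariate. We may assume $v^2\asymp N$ and $\max_i|e_i|\le C\sqrt{\log N}$. The variables $\langle e,\chi_j\rangle/v$, $j\ge2$, are then i.i.d. weighted sums of uniform signs.

Put $y=\{2(\log P-N^{1/3})\}^{1/2}$. For one $j$, tilt the signs so that the $i$th has mean $m_i=(y+2)e_i/v=o(1)$. Under the tilt, the normalized sum has mean $y+2$ and variance at most one. The log-likelihood ratio of the tilt has variance $O(y^2)$ and mean at most
$$\sum_i(m_i^2/2+m_i^4)=\tfrac12(y+2)^2+O(\log N).$$
By Chebyshev's inequality, with tilted probability at least $1/2$ the sum is at least $y$ and the log-likelihood ratio is at most $y^2/2+CN^{1/4}$. Undoing the tilt,
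$$\Pr\big(\langle e,\chi_j\rangle\ge yv\big)\ge\frac1{2P}\exp(N^{1/3}-CN^{1/4}).$$
So some $j$ reaches $yv$ with probability tending to one. By (19), (17) holds with $\Gamma=\log P+c_1t^2\sqrt N/2$. Here $b_N=N^{1/3}$, so the exponent in (18) is at most
$$\log(1/\alpha)-c_1t^2\sqrt N/2+CN^{5/12}\to-\infty.$$

**Step 6: a fixed distribution.** Steps 1–5 show that $\mathbb E\,\Pi(\mathcal S\subseteq\mathcal C^\star\mid\mathcal D)\to0$ on average over the signs. The same therefore holds for some deterministic choice of signs at each even $N$.

Start from $g_0=(x_1+\dots+x_q)/(2q)$ and $p_0=0$. At stage $n$, apply the construction at a sample size $N_n$ for which this expectation is at most $1/n$. Then absorb $t\psi$ into $g_0$ and, in part (i), absorb $\psi/\log N_n$ into $p_0$. The new $g_0$ is again Lipschitz.

The increments are $O(1/\log N_n)$, in $\beta$-Hölder norm for $g_0$ and in supremum norm for $p_0$. We may thus choose $N_n$ so large that two further conditions hold:

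- both increments are at most $2^{-n}/(100q)$;
- for each $n'<n$, the law of a sample of size $N_{n'}$ changes by at most $2^{-n}$ in total variation.

The limiting function is $\beta$-Hölder, and the limiting density has values in $[1/2,3/2]$. The function is uniformly within $1/(100q)$ of the initial linear one. That linear function has Lebesgue $L_2$ distance at least $1/(2q\sqrt{12})$ from every function that omits one of $x_1,\dots,x_q$. Hence $\rho_N$ is a positive constant.

Under the limiting distribution, $\mathbb E\,\Pi(\mathcal S\subseteq\mathcal C^\star\mid\mathcal D)\le1/n+2^{-n}$ at sample size $N_n$. □
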